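# An Almost-Sure Criterion for Value of Information in Arbitrary Influence Diagrams with Logit Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical criteria for value of information (VoI) say whether an observation can matter in some model with a given graph. We prove a criterion that says whether it does matter in almost every model. It concerns agents that choose by the logit (softmax) rule at any positive temperature, and it covers all influence diagrams, including insoluble and multi-agent ones, with arbitrary finite domains. A polynomial-time procedure selects a set of information links. In almost every model, each selected link has positive VoI at every equilibrium. In every model, some equilibrium uses no other link, and such equilibria are almost always faithful to the reduced graph. The proof uses Ax's theorem on exponentials to show that generic equilibrium decision rules can be treated as free parameters.

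## 1 Introduction

Influence diagrams (IDs) let us ask what an AI system has reason to observe or influence, using only the causal structure of its task (Everitt et al. 2021). The basic notion is the value of information (Howard 1966). Van Merwijk, Carey and Everitt (2022) proved a complete graphical criterion for the VoI of a chance node in a soluble ID with one agent.

Two obstacles limit such criteria as tools for predicting behaviour. The first is scope. Solubility fails once agents signal to each other or forget relevant facts, and only partial criteria have been published for insoluble graphs (Lee and Bareinboim 2020; Carey, Lee and Evans 2024). Figure 1 shows three small insoluble graphs.

> **Figure 1: Must the overseer attend to the message?** An AI sees a state $S$ and sends a message $M$. An overseer sees $M$ and takes an action $A$, so the graph contains $S\to M\to A$. The overseer's utility $U^H$ has parents $S,A$.
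>
> - (a) The AI has one utility node $U^R$, with parent $A$.
> - (b) As in (a), with the extra edge $S\to U^R$.
> - (c) As in (a), with a second AI utility node, an audit, whose parents are $S,M$.

The second obstacle is the meaning of completeness. It asserts that *some* model gives the observation positive value. In the known construction this model is carefully engineered, and its domains can grow exponentially from one decision to the next. Nothing follows about a typical model. For Bayesian networks, the corresponding gap was closed by the theorem that almost all parameters are faithful (Meek 1995). That theorem does not apply to agents, whose decision rules are determined by the environment and by each other.

We remove both obstacles for logit agents, the standard model of noisy choice in game theory and reinforcement learning. Some noise is necessary for an almost-sure result, since an exact optimiser ignores its observations on the open set of models where one action dominates. Our contributions are:

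- **An almost-sure VoI criterion.** It is complete for every graph, every choice of domain sizes, and observations of both chance nodes and decisions. Its conclusion holds at every equilibrium (Theorem 8).
- **A faithfulness theorem for games.** In almost every game, every d-connection in the reduced graph is a dependence at every equilibrium (Theorem 9).
- **A transfer lemma.** Polynomial identities that hold at equilibria of a positive-measure set of games must hold on a whole log-linear family of policies (Section 4). This also yields criteria for other incentives and for learning (Section 6).

## 2 Setup

**Definition 1 (ID graph).** An *ID graph* $\mathcal G$ is a directed acyclic graph of chance, decision and utility nodes, in which utility nodes have no children. Each decision $D$ comes with a set $\mathbf U_D$ of utility nodes, those of its *owner*. An edge into a decision is called a *link*, and $\mathbf E$ is the set of links.

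The sets $\mathbf U_D$ may overlap arbitrarily. This includes single-agent limited memory IDs (Nilsson and Lauritzen 2000) and multi-agent IDs (Koller and Milch 2003). We make no assumption about recall. The notation $\mathrm{Pa}(V)$ and $\mathrm{Fa}(V)=\mathrm{Pa}(V)\cup\{V\}$ always refers to the full graph $\mathcal G$.

Throughout, fix a graph with at least one utility node, a temperature $\tau>0$, and for each non-utility node a finite domain with at least two elements.

**Definition 2 (Game).** A *game* $\omega=(\theta,u)$ consists of strictly positive conditional distributions $\theta$ for the chance nodes, and a real function $u_U$ of $\mathrm{Pa}(U)$ for each utility node $U$. We write $\mathcal U_D=\sum_{U\in\mathbf U_D}u_U$.

After one entry of each distribution is dropped, the games form an open polyhedron $\Omega\subseteq\mathbb R^N$. "Almost every" refers to Lebesgue measure on $\Omega$.

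A *policy* $\pi$ gives a strictly positive rule $\pi_D(d\mid pa)$ for each decision. It *uses* $X\to D$ if changing only the value of $X$ changes $\pi_D(\cdot\mid pa)$ in some context. The action values of $D$ are
$$Q^\pi_D(pa,d)=\mathbb E_\pi[\mathcal U_D\mid pa,d].$$
They do not depend on $\pi_D$.

**Definition 3 (Logit equilibrium; McKelvey and Palfrey 1998).** The *logit response* to $\pi$ is the policy $L(\pi)$ with
$$L(\pi)_D(d\mid pa)\propto\exp\big(Q_D^\pi(pa,d)/\tau\big).$$
An *equilibrium* is a policy with $L(\pi)=\pi$.

For one agent, an equilibrium is a Boltzmann policy for its own action values. Equilibria also describe exact best responses when each decision is taken by a player with private, independent Gumbel shocks to the payoffs of its actions. A game may have many equilibria.

A path is *active* given $\mathbf Z$ if its interior non-colliders are outside $\mathbf Z$ and each collider is in $\mathbf Z$ or has a descendant there. Sets joined by an active path are *d-connected*, and otherwise *d-separated*. We use the standard fact that d-separation implies conditional independence (Pearl 1988).

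**Definition 4 (Solubility; Nilsson and Lauritzen 2000).** Add a new parent $\Pi^j$ to each decision $D^j$. The graph is *soluble* if the decisions can be ordered so that, for every $i$, $\mathrm{Fa}(D^i)$ d-separates $\{\Pi^j:j<i\}$ from the descendants of $D^i$ in $\mathbf U_{D^i}$.

We assume solubility only in Corollary 19.

## 3 Value of Information

A logit agent maximises its expected utility plus an entropy bonus for the current choice. We measure VoI in these terms.

**Definition 5 (VoI).** Given $\pi$ and any rule $\sigma$ for $D$, possibly with zeros, let
$$v(\sigma)=\sum_{pa}P_\pi(pa)\sum_d\sigma(d\mid pa)\big(Q^\pi_D(pa,d)-\tau\log\sigma(d\mid pa)\big).$$
The *VoI of $X\in\mathrm{Pa}(D)$ for $D$ at $\pi$* is the maximum of $v$ over all rules, minus its maximum over rules that ignore $X$.

The difference $v(L(\pi)_D)-v(\sigma)$ is $\tau$ times the expected Kullback–Leibler divergence of $\sigma$ from $L(\pi)_D$. Hence, at an equilibrium, $X$ has positive VoI exactly when $X\to D$ is used. This definition holds the other rules fixed. Part (d) of Theorem 8 covers the case where they adjust.

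For $H\subseteq\mathbf E$, let $\mathcal G[H]$ be $\mathcal G$ with all links outside $H$ deleted.

**Definition 6 (Lower and upper reductions).** Let $R(H)$ be the set of links $X\to D$ of $\mathcal G$ for which some $U\in\mathbf U_D$ satisfies both of the following in $\mathcal G[H]$:

- $U$ is a descendant of $D$;
- $X$ is d-connected to $U$ given $\mathrm{Fa}(D)\setminus\{X\}$.

The map $R$ is monotone. Let $H_*$ and $H^*$ be its least and greatest fixed points. The *lower reduction* is $\mathcal G_*=\mathcal G[H_*]$, and the *upper reduction* is $\mathcal G^*=\mathcal G[H^*]$.

Iterating $R$ at most $|\mathbf E|$ times from $\emptyset$ or from $\mathbf E$ computes the two reductions in polynomial time. The upper reduction is the familiar minimal d-reduction (Appendix A). The lower reduction corresponds to the minimal safe reduction of Milch and Koller (2008). The following lemma adapts known soundness arguments to logit agents.

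**Lemma 7 (Soundness).**

(a) If $\pi$ uses only links in $H$, then $L(\pi)$ uses only links in $R(H)$.

(b) No equilibrium uses a link outside $H^*$.

(c) Every game has an equilibrium that uses only links in $H_*$. It remains an equilibrium if a link outside $H_*$ is deleted from the graph.

We call the equilibria in (c) *minimal*. Our main results say that, almost surely, nothing further can be discarded.

**Theorem 8 (VoI Criterion).** For any ID graph, domains and temperature, and any link $X\to D$, the following are equivalent.

(a) $\mathcal G_*$ contains $X\to D$.

(b) In almost every game, $X$ has positive VoI for $D$ at every equilibrium.

(c) In some game, $X$ has positive VoI for $D$ at every equilibrium.

(d) In almost every game, deleting $X\to D$ changes the expected utility of $D$'s owner, whichever equilibria are played before and after the deletion.

**Theorem 9 (Faithfulness).** In almost every game, every equilibrium has the following property. If $\mathbf A,\mathbf B,\mathbf Z$ are disjoint sets of non-utility nodes, and $\mathbf A$ is d-connected to $\mathbf B$ given $\mathbf Z$ in $\mathcal G_*$, then $\mathbf A$ and $\mathbf B$ are dependent given $\mathbf Z$.

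Consequently, in almost every game, the conditional independences among non-utility nodes at a minimal equilibrium are exactly the d-separations of $\mathcal G_*$.

The proofs are in Section 5, with details in the appendices.

## 4 Invariant Subspaces

The usual proof of generic faithfulness finds one good parameter value and then appeals to analyticity. Here that approach meets two difficulties. Equilibria may lie on several branches, and a witness on one branch says nothing about another. Also, we cannot choose the decision rules in a witness, because they must solve the equilibrium equations. This section resolves both difficulties.

Let $\Omega\subseteq\mathbb R^N$ be any nonempty open polyhedron. A function on $\Omega\times\mathbb R^m$ is *exp-rational* if it has the form $P(\omega,e^y)/P'(\omega,e^y)$, where $e^y=(e^{y_1},\dots,e^{y_m})$, $P$ and $P'$ are real polynomials, and the denominator never vanishes.

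**Definition 10 (Invariant subspace).** A linear subspace $W\subseteq\mathbb R^m$ is *invariant* under $F:\Omega\times\mathbb R^m\to\mathbb R^m$ if $F(\Omega\times W)\subseteq W$. Write $W_F$ for the smallest invariant subspace.

The space $W_F$ is the union of the increasing sequence
$$W^0=0,\qquad W^{k+1}=\operatorname{span}F(\Omega\times W^k).\tag{1}$$
In particular, $W_F=\operatorname{span}F(\Omega\times W_F)$.

**Lemma 11 (Transfer).** Let $F$ have exp-rational coordinates, and suppose $F(\omega_0,\cdot)=0$ for some $\omega_0\in\Omega$. Let $\Phi$ be exp-rational and not identically zero on $\Omega\times W_F$. Then, for almost every $\omega$, every solution of $y=F(\omega,y)$ has $\Phi(\omega,y)\ne0$.

The point of $\Omega\times W_F$ at which $\Phi$ is nonzero need not solve $y=F(\omega,y)$. This is the freedom we need.

The proof is in Appendix B. Along an analytic branch of solutions, Ax's theorem shows that the only algebraic relations between $\omega$ and $e^y$ come from linear relations among the coordinates of $y$. Those linear relations must then define an invariant subspace, and every invariant subspace contains $W_F$.

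## 5 Completeness of the VoI Criterion

### 5.1 Logits and their components

Let $y\in\mathbb R^m$ list a number $y_D(pa,d)$ for each decision, context and action. Put $\pi(y)_D(d\mid pa)\propto e^{y_D(pa,d)}$, and define
$$F(\omega,y)_D(pa,d)=\frac1\tau\Big(Q_D^{\pi(y)}(pa,d)-\operatorname*{mean}_{d'}Q_D^{\pi(y)}(pa,d')\Big).$$
The equilibria are exactly the policies $\pi(y)$ with $y=F(\omega,y)$. The map $F$ is exp-rational and vanishes when $u=0$, so Lemma 11 applies. It remains to show that $W_F$ is large.

The values of $F$ lie in the space $Y$ of arrays that sum to zero over each action. This space has the analysis-of-variance decomposition
$$Y=\bigoplus_D\ \bigoplus_{\mathbf S\subseteq\mathrm{Pa}(D)}Y_{D,\mathbf S}.$$
Here $Y_{D,\mathbf S}$ consists of the arrays for $D$ that depend only on the variables $\mathbf S\cup\{D\}$ and sum to zero over each of them. Define the *additive logits* on $H$ by
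$$\mathcal A(H)=\sum_{(X\to D)\in H}\big(Y_{D,\emptyset}+Y_{D,\{X\}}\big).$$

Let $\Gamma$ be the group that permutes the values of each variable separately. It acts on games and on logits, and $F(\gamma\omega,\gamma y)=\gamma F(\omega,y)$. Call a subspace *symmetric* if $\Gamma$ preserves it.

**Lemma 12 (Symmetry).** If a symmetric subspace $W\subseteq Y$ has an element with a nonzero component in $Y_{D,\mathbf S}$, then $Y_{D,\mathbf S}\subseteq W$.

*Proof.* The space $Y_{D,\mathbf S}$ is the tensor product of the standard representations of the symmetric groups for the variables in $\mathbf S\cup\{D\}$. It is therefore irreducible, and its isomorphism class determines that set. By acyclicity, the set determines $(D,\mathbf S)$. So $Y$ is a sum of pairwise non-isomorphic irreducible representations, and every subrepresentation is a sum of some of them. ∎

### 5.2 Parameterising one system

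For each non-utility variable, fix a surjection $\beta$ from its domain onto $\{0,1\}$, which we call its *bit*.

**Definition 13 (Bit model).** A *bit model* on $\mathcal G[H]$ gives a mechanism to every non-utility node, including decisions. A node may be *free*, meaning uniform and independent of its parents. Otherwise, its bit is generated from the bits $a,b$ of one or two of its parents in $\mathcal G[H]$, and its value is then uniform among the values with that bit. There are three options for the bit:

- a *copy* has bit $a$;
- a *product* has bit $ab$;
- a *soft gate* has bit $c$ with probability $e^{c(a+b)}/(1+e^{a+b})$.

Every bit model on $\mathcal G[H]$ is a limit of pairs $(\theta,\pi(y))$ with $\theta$ positive and $y\in\mathcal A(H)$. To see this, consider mechanisms proportional to $\exp(\beta(v)(c_0+c_1a+c_2b))$, whose centred logits are additive. As $K\to\infty$, the coefficients $(-K,2K,0)$ give a copy and $(-3K,2K,2K)$ give a product. A soft gate has coefficients $(\log(n_0/n_1),1,1)$, where $n_i$ counts the values with bit $i$.

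**Lemma 14 (Dependence).** Let $X\ne T$ be d-connected in $\mathcal G[H]$ given $\mathbf Z$, where $X,T\notin\mathbf Z$ and none of these nodes is a utility node. There is a bit model on $\mathcal G[H]$ in which:

- every non-free node belongs to $\{X,T\}\cup\mathbf Z$ or is an ancestor of it in $\mathcal G[H]$;
- every value $(x,z)$ has positive probability;
- $P(\beta(T)=1\mid x,z)=g(\beta(x),z)$, where $g(1,z)-g(0,z)$ is nonzero and has the same sign for all $z$.

The constant sign ensures that the dependence survives averaging over $z$. Joining this construction to a directed path from a decision to a utility node gives the following.

**Lemma 15 (Propagation).** For every $H\subseteq\mathbf E$,
$$\operatorname{span}F(\Omega\times\mathcal A(H))\supseteq\mathcal A(R(H)).$$

Both lemmas are proved in Appendix C. The paths involved form a *system* in the sense of van Merwijk et al. (2022). Their proof needs a tree of further systems, to give each intermediate decision a reason to pass on its input. In Lemma 15 we may simply choose those decisions' rules, so one system per link suffices and the domains never grow.

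### 5.3 From one system to every equilibrium

**Lemma 16 (Witness).** We have $W_F\supseteq\mathcal A(H_*)$. Moreover, let $\Phi(\theta,u,\pi)$ be a polynomial that is nonzero at some bit model on $\mathcal G_*$, for some $u$. Then in almost every game, $\Phi$ is nonzero at every equilibrium.

*Proof.* The space $W_F$ contains $\mathcal A(\emptyset)=0$. If it contains $\mathcal A(H)$, then by invariance and Lemma 15 it contains $\mathcal A(R(H))$. Hence it contains $\mathcal A(H_*)$.

By continuity, $\Phi(\omega,\pi(y))\neq0$ for some $\omega\in\Omega$ and $y\in\mathcal A(H_*)$. This function of $(\omega,y)$ is exp-rational, so Lemma 11 applies. ∎

*Proof of Theorem 8.* Assume (a). Choose $x,x'$ with different bits and any value $z$ of the other parents of $D$. The polynomial
$$\sum_d\big(\pi_D(d\mid x,z)-\pi_D(d\mid x',z)\big)^2$$
is nonzero in a bit model where $D$ copies $X$. Lemma 16 gives (b), which implies (c). Appendix D shows that (a) also implies (d).

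If (a) fails, Lemma 7(c) gives, in every game, an equilibrium that ignores $X\to D$ and survives its deletion. So (c) and (d) both fail. ∎

*Proof of Theorem 9.* Choose $X\in\mathbf A$ and $T\in\mathbf B$ that are d-connected given $\mathbf Z$ in $\mathcal G_*$. Choose $x,x'$ with different bits and any value $z$ of $\mathbf Z$. By Lemma 14, the polynomial
$$P(\beta(T)=1,x,z)\,P(x',z)-P(\beta(T)=1,x',z)\,P(x,z)$$
is nonzero at a bit model on $\mathcal G_*$. It vanishes whenever $\mathbf A$ and $\mathbf B$ are independent given $\mathbf Z$. Apply Lemma 16 to each of the finitely many triples.

The last assertion follows because the distribution of a minimal equilibrium factorises over $\mathcal G_*$. ∎

## 6 Applications

The results of this section are proved in Appendix D.

**Other incentives.** We use interventional analogues of the concepts of Everitt et al. (2021), with the policy held fixed.

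**Corollary 17.** Let $D$ be a decision and $X\ne D$ a non-utility node. For each row below, if $\mathcal G_*$ has the stated path, then the property holds at every equilibrium of almost every game. Otherwise it fails at every minimal equilibrium of every game.

| Property | Meaning | Directed path in $\mathcal G_*$ |
|---|---|---|
| Response | $P(D\mid do(x))$ depends on $x$ | $X\dashrightarrow D$ |
| Value of control ($X$ a chance node) | Some change to the mechanism of $X$ raises $\mathbb E[\mathcal U_D]$ | $X\dashrightarrow\mathbf U_D$ |
| Instrumental effect | $\sum_x\big(P(x\mid do(d'))-P(x\mid do(d))\big)\,\mathbb E[\mathcal U_D\mid do(d,x)]\ne0$ for some $d,d'$ | $D\dashrightarrow X\dashrightarrow\mathbf U_D$ |

We can now answer the question in Figure 1.

- In (a), $H^*=\emptyset$, so no equilibrium uses either link.
- In (b), $H^*=\mathbf E$ but $H_*=\emptyset$, so every game has an equilibrium in which the message is ignored.
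- In (c), $R(\emptyset)=\{S\to M\}$ and $R^2(\emptyset)=\mathbf E$. In almost every game, the overseer uses the message at every equilibrium.

In (c), the path $M\to A\to U^R$ lies in $\mathcal G_*$. So the audit that ties the message to the state also gives the AI, almost surely, an instrumental effect on its reward through the overseer.

**Learning.** Consider soft policy iteration, $\pi^{t+1}=L(\pi^t)$. The graph determines which links it uses at every step, whether or not it converges.

**Theorem 18 (Learning).** Let $\pi^0$ range over the policies that use only links in $H$. For almost every pair $(\omega,\pi^0)$ and all $t\ge1$, the policy $\pi^t$ uses exactly the links $R^t(H)$. Its conditional independences among non-utility nodes are exactly the d-separations of $\mathcal G[R^t(H)]$. The same holds for almost every $\omega$ if $H=\emptyset$ and $\pi^0$ is uniform.

Thus both reductions are exact descriptions of learning. After $|\mathbf E|$ steps, a uniform start almost surely uses precisely $H_*$, and a generic unrestricted start uses precisely $H^*$.

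**Soluble graphs.** Here the two reductions agree.

**Corollary 19.** If $\mathcal G$ is soluble, then every game has a unique equilibrium and $\mathcal G_*=\mathcal G^*$. Hence a link in the minimal d-reduction has positive VoI in almost every game, and any other link has zero VoI in every game.

For logit agents, the criterion of Nilsson and Lauritzen is therefore complete even with binary variables, and even for remembering past decisions.

**Nearly rational agents.** The temperature need not be fixed before the game.

**Corollary 20.** For almost every game, the almost-sure conclusions of Theorems 8 and 9 and Corollary 17 hold at all but finitely many temperatures. In particular, they hold for all sufficiently small $\tau>0$.

## 7 Related Work

**Value of information.** Nilsson and Lauritzen (2000) introduced the removal of nonrequisite links. Completeness for exact optimisers was proved for one decision by Lee and Bareinboim (2020) and Everitt et al. (2021), and for chance observations in soluble graphs by van Merwijk et al. (2022). Carey, Lee and Evans (2024) proved the necessity of part of a criterion for insoluble graphs. These completeness results each construct a particular model. We borrow their pairing of an active path with a directed path to a utility node. Berker et al. (2026) study the largest possible gain from information in extensive-form decision problems.

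**Games.** Milch and Koller (2008) find the smallest reduction whose Nash equilibria are guaranteed to remain equilibria of the original game. The idea of the lower reduction is theirs. Our contribution is that its links are used by every logit equilibrium of almost every game. Bertschinger et al. (2014) study infinitesimal changes of information in multi-agent IDs and show that their value can have either sign.

**Faithfulness.** Meek (1995) established generic faithfulness for discrete Bayesian networks. Boeken, Forré and Mooij (2024) extend it to nonparametric models, and to exponential families that contain a faithful member. Those results concern freely parameterised mechanisms, whereas ours are coupled by equilibrium equations. The reduction of a d-connection to a path with disjoint tails (Lemma 21) is standard in this literature (Geiger and Pearl 1990; Meek 1995). We know of no earlier use of Ax's theorem for faithfulness or VoI.

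## 8 Discussion and Conclusion

For logit agents, one polynomial-time reduction determines which observations are unavoidable in any influence diagram. An observation that is unavoidable in one game is unavoidable in almost all games.

Noise alone does not guarantee faithfulness. Let $A$ observe a chance node $X$, let $B$ observe $X$ and $A$, and give a single agent the utility $u_1(X,B)+u_2(A,B)$. All three links lie in $\mathcal G_*$. Suppose the agent maximises utility plus $\tau$ times the *total* entropy of its choices, so that $A$ is also rewarded for the entropy of $B$ (Ziebart, Bagnell and Dey 2010). Its optimal policy is
$$P(a,b\mid x)\propto e^{u_1(x,b)/\tau}\,e^{u_2(a,b)/\tau}.$$
Then $X$ and $A$ are independent given $B$ in every game, although they are adjacent. Theorem 9 shows that logit equilibria have no such systematic cancellations.

Our results have three limits. They concern positive temperatures, so they neither imply the theorem of van Merwijk et al. nor settle VoI for exact optimisers in insoluble graphs. They give no lower bound on the size of an effect, which may vanish as $\tau\to0$. Finally, links in $H^*\setminus H_*$ are used by generic learners, but we have not shown that each is used by some equilibrium. Future work could address that question, and seek the corresponding criterion for agents that maximise total entropy.

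## References

Ax, J. 1971. On Schanuel's conjectures. *Annals of Mathematics* 93: 252–268.

Berker, R. E.; Anagnostides, I.; Tewolde, E.; Zhang, B. H.; Sandholm, T.; and Conitzer, V. 2026. What you earn from what you learn: Characterization and complexity of the value of information. arXiv:2610.19488.

Bertschinger, N.; Wolpert, D. H.; Olbrich, E.; and Jost, J. 2014. Value of information in noncooperative games. arXiv:1401.0001.

Boeken, P.; Forré, P.; and Mooij, J. M. 2024. Are Bayesian networks typically faithful? arXiv:2410.16004.

Carey, R.; Lee, S.; and Evans, R. J. 2024. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures.* Cambridge University Press.

van den Dries, L.; and Miller, C. 1994. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85: 19–56.

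Everitt, T.; Carey, R.; Langlois, E.; Ortega, P. A.; and Legg, S. 2021. Agent incentives: A causal perspective. *AAAI*.

Geiger, D.; and Pearl, J. 1990. On the logic of causal models. *Uncertainty in Artificial Intelligence 4*.

Howard, R. A. 1966. Information value theory. *IEEE Transactions on Systems Science and Cybernetics* 2: 22–26.

Koller, D.; and Milch, B. 2003. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45: 181–221.

Lee, S.; and Bareinboim, E. 2020. Characterizing optimal mixed policies: Where to intervene and what to observe. *NeurIPS*.

McKelvey, R. D.; and Palfrey, T. R. 1998. Quantal response equilibria for extensive form games. *Experimental Economics* 1: 9–41.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. *UAI*.

van Merwijk, C.; Carey, R.; and Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. *AAAI*.

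Milch, B.; and Koller, D. 2008. Ignorable information in multi-agent scenarios. MIT-CSAIL-TR-2008-029.

Nilsson, D.; and Lauritzen, S. L. 2000. Evaluating influence diagrams using LIMIDs. *UAI*.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9: 1051–1094.

Ziebart, B. D.; Bagnell, J. A.; and Dey, A. K. 2010. Modeling interaction via the principle of maximum causal entropy. *ICML*.

## Appendix A: Background for the proofs

### A.1 Active paths

A *tail* of a collider is a directed path from it to the conditioning set $\mathbf Z$ whose only node in $\mathbf Z$ is the last. It may have length zero.

**Lemma 21 (Disjoint tails).** Suppose $X,T\notin\mathbf Z$ are d-connected given $\mathbf Z$. There is an active path $p$ between them, with a tail for each collider, such that the tails are pairwise disjoint and each meets $p$ only at its collider.

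*Proof.* Choose $p$ and the tails to minimise the sum of their lengths.

Suppose the tail of $C$ meets $p$ again, first at $V$. By symmetry, assume $V$ lies on the $T$ side of $C$. Replace the segment of $p$ from $C$ to $V$ by the corresponding segment of the tail. The nodes of the new segment before $V$ are non-colliders outside $\mathbf Z$. If $V$ is now a collider, give it the rest of the old tail. If $V$ is an interior non-collider, then $p$ leaves it by an outgoing edge, so $V\notin\mathbf Z$. The new path is active and the total length has decreased, a contradiction.

Now suppose the tails of distinct colliders $C$ and $C'$ meet. Let $V$ be the first node of the tail of $C$ that lies on the tail of $C'$. Replace the segment of $p$ from $C$ to $C'$ by the two tail segments ending at $V$. The only new collider is $V$, and it inherits the rest of one tail. Again the path is active and the total length has decreased. ∎

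### A.2 Soundness

*Proof of Lemma 7.* (a) The distribution $P_\pi$ factorises over $\mathcal G[H]$. Let $X\to D$ be outside $R(H)$, and let $U\in\mathbf U_D$. If $U$ is not a descendant of $D$ in $\mathcal G[H]$, then $\mathbb E[u_U\mid pa,d]$ does not depend on $d$. Otherwise, d-separation shows that it does not depend on $x$. Writing $z$ for the other observations, we obtain
$$Q_D^\pi(x,z,d)=f_1(z,d)+f_2(x,z).\tag{2}$$
The term $f_2$ cancels in the logit response.

(b) The set $H$ of links used by an equilibrium satisfies $H\subseteq R(H)$ by (a). Hence $H\subseteq H^*$.

(c) Consider the subspace of $Y$ in which each $y_D$ depends only on $D$ and its parents in $\mathcal G_*$. By (a), the continuous map $F(\omega,\cdot)$ sends this subspace into a bounded subset of itself. Brouwer's theorem gives a fixed point.

Now delete a link $X\to D$ outside $H_*$. The joint distribution and the other decisions' action values are unchanged. Since $D$ is independent of $X$ given its other observations, (2) shows that its new action values are $f_1(z,d)+\mathbb E[f_2\mid z]$. Its logit response is therefore unchanged too. ∎

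### A.3 The upper reduction is the minimal d-reduction

The usual procedure deletes nonrequisite links one at a time, conditioning on the *remaining* parents. Let $\mathbf P$ be the parents of $D$ already deleted, and let $\mathbf U$ be its current descendants in $\mathbf U_D$. We use the graphoid properties of d-separation (Pearl 1988).

By contraction, each deletion preserves $\mathbf P\perp\mathbf U\mid\mathrm{Fa}(D)\setminus\mathbf P$. Given this, a remaining parent $X$ satisfies
$$X\perp\mathbf U\mid\mathrm{Fa}(D)\setminus(\mathbf P\cup\{X\})\iff X\perp\mathbf U\mid\mathrm{Fa}(D)\setminus\{X\}.$$
The forward direction uses contraction and weak union, and the reverse uses intersection and decomposition.

So, with current links $H$, the procedure deletes an element of $H\setminus R(H)$. By monotonicity it never deletes a link of $H^*$. It stops when $H\subseteq R(H)$, which forces $H=H^*$.

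## Appendix B: The transfer lemma

We use two published results.

**Ax's theorem** (Ax 1971). Let $f_1,\dots,f_r$ be analytic functions on a ball in $\mathbb R^N$ that are linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+\operatorname{rank}(\partial f_i/\partial\omega_j).$$

**O-minimality of the exponential field** (Wilkie 1996; van den Dries and Miller 1994; van den Dries 1998). Call a set *definable* if it is given by a first-order formula in real polynomials, inequalities and $\exp$. A definable set with empty interior is null, and a definable null subset of $\mathbb R$ is finite. If the projection to $\mathbb R^N$ of a definable set $E\subseteq\mathbb R^N\times\mathbb R^m$ has interior, then $E$ contains the graph of an analytic function on some open ball. The last statement combines definable choice with analytic cell decomposition.

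*Proof of Lemma 11.* The exceptional set
$$\{\omega:\exists y,\ y=F(\omega,y),\ \Phi(\omega,y)=0\}$$
is definable. Suppose it is not null. Then there are an open ball $O\subseteq\Omega$ and an analytic map $y:O\to\mathbb R^m$ with
$$y(\omega)=F(\omega,y(\omega)),\qquad\Phi(\omega,y(\omega))=0.$$

*Step 1: linear relations.* From the coordinates of $y$, choose a basis for their rational span modulo constants. Dividing by a common denominator, we obtain
$$y=c+B\xi.$$
Here $c\in\mathbb R^m$ is constant and $B$ is an integer $m\times n$ matrix. The functions $\xi_1,\dots,\xi_n$ are rational multiples of coordinates of $y$, and are independent over $\mathbb Q$ modulo constants. Put $W=B\mathbb R^n$.

*Step 2: algebraic independence.* Adjoin $s$ coordinates of $\omega$ to $\xi$, to obtain a basis for the rational span of $(\xi,\omega)$ modulo constants. This basis has Jacobian rank $N$. By Ax's theorem, it generates with its exponentials a field of transcendence degree at least $n+s+N$. Discarding the $s$ added exponentials gives
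$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\omega,\xi,e^\xi)\ge n+N.$$

Each $e^{y_i}$ is a constant times a Laurent monomial in $e^\xi$. The equation $y=F(\omega,y)$ therefore puts $y$, and hence $\xi$, in the field $\mathbb C(\omega,e^\xi)$. This field has $N+n$ generators and transcendence degree at least $N+n$. So the functions $\omega_1,\dots,\omega_N,e^{\xi_1},\dots,e^{\xi_n}$ are algebraically independent.

*Step 3: identities extend.* Let $\Psi$ be exp-rational, with $\Psi(\omega,y(\omega))=0$ on $O$. After substituting $y=c+B\xi$, its numerator is a Laurent polynomial in $(\omega,e^\xi)$. By Step 2, this is the zero polynomial. Hence $\Psi$ vanishes on all of $\Omega\times(c+W)$.

*Step 4: invariance.* For each vector $a$ orthogonal to $W$, apply Step 3 to $\Psi=a\cdot(F-c)$. This shows that
$$F(\Omega\times(c+W))\subseteq c+W.$$
Evaluating at $\omega_0$ gives $0\in c+W$, so $c+W=W$. Thus $W$ is invariant and contains $W_F$. By Step 3, $\Phi$ vanishes on $\Omega\times W\supseteq\Omega\times W_F$, a contradiction. ∎

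## Appendix C: Parameterising a system

*Proof of Lemma 14.* Take the path $p$ and tails from Lemma 21. They contain no utility node, because utility nodes have no children.

Call a node of $p$ a *source* if no edge of $p$ points into it. Sources and colliders alternate along $p$, in the order $V_0,C_1,V_1,\dots,C_k,V_k$. Every other node of $p$ or of a tail has exactly one incoming edge in their union. Let it copy that parent. Let each collider be a soft gate of its two neighbours on $p$. All other nodes, including the sources, are free. Every non-free node then lies in $\{X,T\}\cup\mathbf Z$ or is an ancestor of it.

The bit of $X$ equals that of $V_0$, and the bit of $T$ equals that of $V_k$. The nodes of $\mathbf Z$ in the construction are exactly the ends of the tails. So a value $z$ specifies the bits $c_1,\dots,c_k$ of the colliders.

Let $\Lambda_i$ be the diagonal matrix of the probabilities of the two bits of $V_i$, both of which are positive. Put
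$$M_c[a,b]=\frac{e^{c(a+b)}}{1+e^{a+b}}.$$
Then, for some $\kappa(z)>0$,
$$m_{ab}:=P(\beta(X)=a,\beta(T)=b,z)=\kappa(z)\,\big(\Lambda_0M_{c_1}\Lambda_1\cdots M_{c_k}\Lambda_k\big)[a,b].$$
Both row sums of $m$ are positive. Given its bit, $X$ is uniform and independent of $(T,\mathbf Z)$. So every $(x,z)$ has positive probability, and $P(\beta(T)=1\mid x,z)$ has the form $g(\beta(x),z)$, with
$$g(1,z)-g(0,z)=\frac{\det m}{(m_{00}+m_{01})(m_{10}+m_{11})}.$$
For both values of $c$,
$$\det M_c=e^{2c}\left(\frac1{2(1+e^2)}-\frac1{(1+e)^2}\right)<0.$$
Hence $\det m$ has sign $(-1)^k$ for every $z$. ∎

*Proof of Lemma 15.* Let $W=\operatorname{span}F(\Omega\times\mathcal A(H))$. This subspace is symmetric, because $\Omega$ and $\mathcal A(H)$ are preserved by $\Gamma$. Fix a link $X\to D$ in $R(H)$, with $U$ as in Definition 6. By Lemma 12, it suffices to find an element of $W$ with nonzero components in $Y_{D,\emptyset}$ and $Y_{D,\{X\}}$.

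All paths and descendants below are taken in $\mathcal G[H]$. Put $\mathbf Z=\mathrm{Pa}(D)\setminus\{X\}$. Let $\mathbf K$ consist of the nodes other than $D$ and its descendants. This set contains $\mathrm{Pa}(D)$ and is closed under taking ancestors.

*Step 1: the paths.* Apply Lemma 21 to obtain a path $p$ from $X$ to $U$, active given $\mathbf Z\cup\{D\}$, with disjoint tails.

The node $D$ is not on $p$. It would have to be a collider, and its neighbour on the $U$ side would then be a non-collider in $\mathbf Z$. No tail ends at $D$ either. The penultimate node of such a tail would be a parent of $D$ outside $\mathbf Z$, hence $X$, contradicting disjointness. So all tails end in $\mathbf Z$, and all colliders lie in $\mathbf K$.

Let $J$ be the first node of $p$ outside $\mathbf K$, and let $T$ be its predecessor. The edge between them is $T\to J$. From $J$ onwards, $p$ is directed towards $U$, since no descendant of $D$ is a collider on $p$. Also $T\notin\mathbf Z$. Either $T=X$, or the initial segment of $p$ d-connects $X$ to $T$ given $\mathbf Z$.

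Choose a directed path from $D$ to $J$, and extend it along $p$ to $U$. Call the result $q$. It is disjoint from $\mathbf K$.

*Step 2: the model.* If $T\ne X$, use Lemma 14 to parameterise $\mathbf K$. If $T=X$, make all non-utility nodes of $\mathbf K$ free and put $g(a,z)=a$.

Make $D$ free. Let each interior node of $q$ copy its predecessor, except that $J$ takes the product of its predecessor's bit and $\beta(T)$. If $J=U$, let $u_U$ be that product. Otherwise, let $u_U$ be the bit of its predecessor on $q$. All remaining nodes are free, and all other utilities are zero.

In this bit model, every $(x,z,d)$ has positive probability, and
$$Q_D(x,z,d)=\beta(d)\,g(\beta(x),z).$$

*Step 3: the components.* The model is a limit of pairs $(\theta,\pi(y))$ with $y\in\mathcal A(H)$. The action values of $D$ are continuous at this limit, because the conditioning events have positive probability. By Lemma 12, $W$ is a sum of spaces $Y_{D',\mathbf S}$, so it is closed under projection onto the coordinates of $D$. It is also topologically closed. It therefore contains the array for $D$ given by
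$$\tau^{-1}\big(\beta(d)-\operatorname*{mean}_{d'}\beta(d')\big)\,g(\beta(x),z).$$

Let $\bar g(x)$ be the uniform average of $g(\beta(x),z)$ over $z$. The sign conclusion of Lemma 14 shows that $\bar g$ is nonconstant, and this is immediate if $T=X$. So the component in $Y_{D,\{X\}}$ is nonzero. Since $\bar g$ is nonnegative and nonconstant, its mean is positive. So the component in $Y_{D,\emptyset}$ is nonzero too. ∎

## Appendix D: Deleting a link, and applications

*Proof that (a) implies (d) in Theorem 8.* Let $Y'$ and $F'$ be the logit space and response map of the graph without $X\to D$. The two graphs have the same space of games. Consider
$$\tilde F(\omega,(y,y'))=(F(\omega,y),F'(\omega,y')).$$
Its fixed points are the pairs of equilibria. By (1), the space $W_{\tilde F}$ is symmetric and its first projection is $W_F\supseteq\mathcal A(H_*)$.

The irreducible representation $Y_{D,\{X\}}$ occurs once in $Y$ and does not occur in $Y'$. The argument of Lemma 12 therefore gives
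$$Y_{D,\{X\}}\oplus0\subseteq W_{\tilde F}.$$

Let $\Phi=\mathbb E_{\pi(y)}[\mathcal U_D]-\mathbb E_{\pi(y')}[\mathcal U_D]$. By Lemma 11, it suffices to show that $\Phi$ is not identically zero on $\Omega\times W_{\tilde F}$. Suppose it were. Each $y\in\mathcal A(H_*)$ has a partner $y'$ with $(y,y')\in W_{\tilde F}$. Comparing this pair with $(y+\delta,y')$ gives
$$\mathbb E_{\pi(y+\delta)}[\mathcal U_D]=\mathbb E_{\pi(y)}[\mathcal U_D]\tag{3}$$
for all games, all $y\in\mathcal A(H_*)$ and all $\delta\in Y_{D,\{X\}}$.

Since $H_*=R(H_*)$, the graph $\mathcal G_*$ has a directed path from $D$ to some $U\in\mathbf U_D$. Let its interior nodes copy, so that we can choose utilities with $\mathcal U_D=\beta(D)$. Make every other node except $D$ free. Give $D$ the logits
$$\big(b+s\,\tilde\beta(x)\big)\,\tilde\beta(d),$$
where $\tilde\beta$ is the bit minus its uniform mean.

By (3) and continuity, $P(\beta(D)=1)$ does not depend on $s$. At $s=0$ it is strictly increasing in $b$. As $s\to\infty$ it tends to $P(\beta(X)=1)$, whatever the value of $b$. This is a contradiction. ∎

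*Proof of Corollary 17.* Suppose the stated path exists. Copy bits along it and make all other nodes free. If it ends at a utility node, let that utility be the last copied bit and set the other utilities to zero.

The relevant polynomial is then nonzero for suitable values with different bits. In the first row it is a difference of interventional probabilities. In the second it is $\mathbb E[\mathcal U_D\mid do(x)]-\mathbb E[\mathcal U_D\mid do(x')]$. In the third it is the displayed sum. Lemma 16 applies in each case.

For the second row, it follows that expected utility is a nonconstant affine function of the mechanism of $X$. A strictly positive mechanism cannot maximise such a function, so an improvement exists.

Conversely, a minimal equilibrium factorises over $\mathcal G_*$, so interventions affect only descendants in $\mathcal G_*$. Without the stated path, the property fails. In the third row, either the difference of probabilities is zero for every $x$, or the expectation is constant in $x$ and the differences sum to zero. ∎

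*Proof of Theorem 18.* Lemma 7(a) shows that $\pi^t$ uses only links in $R^t(H)$, so its distribution factorises over $\mathcal G[R^t(H)]$.

Fix $t$. Treat the free entries of $\pi^0$ as additional parameters, unless $\pi^0$ is the uniform policy. The logits $(y^1,\dots,y^t)$ form a fixed point of
$$\tilde F=\big(F(\omega,\log\pi^0),\,F(\omega,y^1),\dots,F(\omega,y^{t-1})\big).$$
The first block is rational in $(\omega,\pi^0)$. Thus $\tilde F$ is exp-rational, and it vanishes when $u=0$.

Let $W_j$ be the projection of $W_{\tilde F}$ onto block $j$. Since $W_{\tilde F}$ is the span of its image,
$$W_1\supseteq\operatorname{span}F(\Omega\times\mathcal A(H)),\qquad W_{j+1}=\operatorname{span}F(\Omega\times W_j).$$
Lemma 15 gives $W_t\supseteq\mathcal A(R^t(H))$.

Now take the polynomials used in Section 5.3, with witnesses on $\mathcal G[R^t(H)]$, and apply Lemma 11. Almost surely, $\pi^t$ uses every link of that graph and realises each of its d-connections as a dependence. A countable union over $t$ of null sets is null. ∎

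*Proof of Corollary 19.* Order the decisions $D^1,\dots,D^n$ as in Definition 4. The conditional expectations of the descendants of $D^i$ in $\mathbf U_{D^i}$ do not depend on the rules of earlier decisions. Its other utility nodes contribute terms that are constant in its action. So $L(\pi)_{D^i}$ depends only on the rules of later decisions.

By backward induction, $L^t(\pi)$ is the same policy for all $\pi$ and all $t\ge n$. That policy is the unique equilibrium.

Apply Theorem 18 once from the uniform policy and once with $H=\mathbf E$. By Fubini's theorem, there is a game for which both conclusions hold, with a suitable starting policy in the second case. Its equilibrium uses exactly $H_*$ and exactly $H^*$, so these sets are equal. Theorem 8 and Lemma 7 give the remaining claims. ∎

*Proof of Corollary 20.* At temperature $1$, the exceptional games lie in a finite union $\mathcal B$ of definable null sets from Lemma 11. The game $(\theta,u)$ at temperature $\tau$ has the same equilibria as $(\theta,u/\tau)$ at temperature $1$. The conclusions are unaffected by this rescaling.

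By Fubini's theorem, the set $\{\tau>0:(\theta,u/\tau)\in\mathcal B\}$ is null for almost every $(\theta,u)$. It is a definable subset of $\mathbb R$, so it is then finite. ∎
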